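# Exact General Isotone Optimization at Subquadratic Query Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact minimization of a sum of $p$ convex, differentiable univariate losses, each attaining its minimum, under an arbitrary partial order. The losses are black boxes: evaluating one derivative costs $1$, and minimizing a sum of $k$ losses plus a linear term costs $k$. We give a randomized algorithm that always returns an optimal solution, at expected query cost $O(p^{5/3}\log p)$ and with an expected polynomial number of real arithmetic operations. The bound is independent of the losses and of the order. The best published bound of this kind that we know is $O(p^2)$. We also prove that every always-correct randomized algorithm in this model has worst-case expected cost $\Omega(p^{4/3}/\log^2p)$, so near-linear cost is impossible.

## Introduction

Given a directed acyclic graph (DAG) with vertices $\{1,\dots,p\}$ and edges $\mathcal E$, the isotone optimization problem is

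$$\min_{\mathbf x}\ \sum_{i=1}^p f_i(x_i),\quad\text{s.t. } x_i\le x_j\ \ \forall (i,j)\in\mathcal E. \tag{1}$$

We keep the hypothesis of Wang et al. (2022) throughout.

**Assumption 1.** *Each $f_i:\mathbb R\to\mathbb R$ is convex and differentiable, and $f_i'$ has a zero.*

The main theorem of Wang et al. (their Theorem 2) says that sequential block merging (SBM) converges to an optimal solution of (1). It gives no bound on the work. We ask how much an exact method has to consult the losses.

Write $F_B(t)=\sum_{i\in B}f_i'(t)$. The graph is known, real arithmetic is exact, and the losses are available through two queries:

- an **evaluation** returns $f_i'(t)$ and costs $1$;
- a **root query** $(B,c)$ returns some solution of $F_B(t)=c$ and costs $|B|$. It is made only when a solution exists.

SBM uses these operations with $c=0$. Allowing $c\ne0$ adds a linear term to the same univariate problem, and our algorithm needs this freedom.

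Our contributions are the following.

(1) We solve (1) exactly on every DAG, in expected polynomial time and at expected query cost $O(p^{5/3}\log p)$. Strict convexity is not required.

(2) We prove that expected query cost $\Omega(p^{4/3}/\log^2p)$ is necessary for always-correct algorithms, even with unlimited computation.

We first discuss earlier methods, then present the algorithm and the lower bound. All proofs are in the Supplementary Material.

## Related Works

The closest exact method is recursive partitioning (Maxwell and Muckstadt 1985; Spouge, Wan, and Wilbur 2003), a form of the decomposition algorithm of Fujishige (1980) and Groenevelt (1991). Luss and Rosset (2014) developed it for convex differentiable losses, and Won and Jung (2024) corrected its treatment of non-unique fits. Its query cost is $O(p^2)$. This cost is attained already for the losses $(x_i-(2p)^i)^2$, where each split removes one variable.

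A second family of methods depends on a target accuracy. Hochbaum and Queyranne (2003) solve (1) on a grid, using the parametric flows of Gallo, Grigoriadis, and Tarjan (1989). Bisection on the threshold reaches accuracy $\delta$ in a bounded range with $O(p\log(1/\delta))$ evaluations; see also Axiotis et al. (2021). Interior point methods are fast for structured losses (Kyng, Rao, and Sachdeva 2015; Chen et al. 2022). These results do not give subquadratic cost for exact solutions with black-box losses.

We borrow several ideas. Contracting an edge with large flow comes from strongly polynomial flow algorithms (Orlin 1993; Végh 2016). So does working only with the nodes that matter at the current scale (Orlin 2013; Dadush et al. 2025). Our sieve is random binary search on an implicit set, as in slope selection (Matoušek 1991). The lower bound embeds repeated copies of the AND-of-ORs, or tribes, function (Ben-Or and Linial 1985; Saks and Wigderson 1986).

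## Proposed Algorithm

Splitting is slow when it removes few variables at a time. Merging is slow when it repeatedly refits a large block. We combine them so that, on average, $O(\log p)$ passes over the losses make about $p^{1/3}$ units of progress.

### Algorithm Architecture and Outer Loop

A sub-problem consists of a set $K$ of variables and the constraints among them. We allow directed cycles, which express equalities. A *block* is a strongly connected component. An *upper set* is a subset of $K$ that no edge leaves, and a *lower set* is the complement of an upper set.

**Definition 1.** A triple $(K,a,b)$ with $a<b$ is a *bracket* if $F_X(a)<0$ for every nonempty lower set $X$ and $F_X(b)>0$ for every nonempty upper set $X$.

The upper sets $X$ that minimize $F_X(t)$ are the *minimizers at $t$*. They are closed under union and intersection. A *probe* at $t$ evaluates the derivatives and finds the smallest minimizer $U$ and the largest minimizer $K\setminus L$. This takes one maximum flow (Picard 1976).

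**Lemma 1.**

*(i) A bracket $(K,a,b)$ has optimal solutions, and they all lie in $(a,b)^K$.*

*(ii) A probe at $t\in(a,b)$ yields brackets $(L,a,t)$ and $(U,t,b)$. Any optimal solutions of these, together with the value $t$ on the remaining variables, form an optimal solution on $K$.*

*(iii) Two probes reduce a sub-problem restricted to a box $[a,b]^K$ to a bracket. Problem (1) reduces to a bracket at cost $O(p)$.*

*Plain partitioning* probes a bracket at a zero of $F_K$ and recurses on $L$ and $U$. A nonempty bracket on which it stops is a *leaf*.

**Lemma 2.** *If plain partitioning has $\ell$ leaves, it makes $2\ell-1$ probes. It returns an optimal solution in which the leaves have distinct values.*

One call of our algorithm starts from a bracket with $N$ variables. After every probe it keeps the larger of $L$ and $U$ and sets the other aside. The kept bracket is the *core*, always denoted by $(K,a,b)$. Each probe of the core evaluates all $N$ derivatives.

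A *test* is a pair $(B,c)$. It is *live* if $F_B(a)<c<F_B(b)$. To *sieve* a family of tests, we repeatedly choose a live test uniformly at random, make its root query, and probe at the answer, until no test is live.

**Lemma 3.** *Sieving $n$ tests takes $O(\log(n+1))$ probes in expectation.*

The algorithm maintains a union of blocks $T\subseteq K$ on which optimal solutions take few values. The other blocks of the core are *free*. For a block $B$, let $m(B)$ and $M(B)$ be the minimum and maximum of $|F_B|$ on $[a,b]$.

**Algorithm 1.** Input: a bracket with $N\ge2$ variables. (A single variable needs one root query.)

Set $h=\lceil N^{1/3}\rceil$ and $T=\emptyset$. Repeat the following steps, stopping as soon as $|K|\le N/2$.

1. Sieve the tests $(B,0)$ and $(B\cup B',0)$, over all free blocks $B\neq B'$.
2. Let $\omega$ be the $h$-th largest value of $m(B)$ among free blocks, or $0$ if there are fewer than $h$. If $\omega=0$, solve the core by plain partitioning and stop.
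3. Sieve the tests $(B,\pm N\omega)$, over all free blocks. Let $H$ be the union of the free blocks with $m(B)\ge N\omega$.
4. If $|H|>h^2$, replace $T$ by $T\cup H$. Otherwise run the inner loop.

Finally, solve recursively every bracket set aside and any unsolved core.

After Step 1, each free block has a sign. It is *positive* if $F_B(a)\ge0$. Otherwise $F_B(b)\le0$, and it is *negative*. In particular, $m(B)$ and $M(B)$ are known. After Step 3, every free block outside $H$ has $M(B)\le N\omega$, and we call such blocks *light*.

Let $\nu$ be the largest number of distinct values that an optimal solution of the core takes on $T$. This quantity appears only in the analysis.

**Lemma 4.**

*(i) At Step 2, for one of the two signs, fewer than $h$ free blocks of that sign have $M(B)>\omega$. Call these blocks scarce.*

*(ii) Replacing $T$ by $T\cup H$ increases $\nu$ by less than $h$.*

*(iii) If $\omega=0$, plain partitioning of the core has at most $\nu+h$ leaves.*

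*(iv) A probe never increases $\nu$, and it decreases $\nu$ if it removes a variable of $T$ from the core.*

### Inner Loop Design

The inner loop either removes part of $T$ or makes many merges. Merging becomes safe when the *width* $W=F_K(b)-F_K(a)$ is small.

**Lemma 5.** *Using one maximum flow, we can add equalities that preserve the bracket and its set of optimal solutions, and that merge every block with $|F_B(a)|>NW$ into a larger block.*

Bisection alone may need arbitrarily many probes to make $W$ this small. We therefore predict the solution from an *auxiliary problem*. In it, all variables of $T$ are required to be equal, the losses of the light blocks are replaced by zero, and $\mathbf x$ is restricted to $[a,b]^K$.

Let $\mathcal H$ consist of the blocks in $H$, together with the set $T$ if it is nonempty. Put $\Delta=N^2\omega$. The inner loop has four steps.

- **Predict.** Compute an optimal solution $\mathbf y$ of the auxiliary problem. Write $y_B$ for its value on $B\in\mathcal H$.
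- **Check.** Sieve the tests $(B,F_B(y_B)\pm2\Delta)$ for $B\in\mathcal H$. If this removes a variable of $T$ from the core, return.
- **Refine.** While $W\ge\omega/N$, probe at a solution of $F_K(t)=\frac12(F_K(a)+F_K(b))$.
- **Merge.** Apply Lemma 5, and enlarge $T$ to the union of the blocks that meet it.

### Convergence Analysis

**Lemma 6.** *In expectation, the inner loop has query cost $O(N\log N)$ and uses $O(h+\log N)$ maximum flows. Unless the call stops, it decreases $\nu$ or reduces the number of blocks in the core by at least $h/2$.*

Lemmas 4 and 6 limit a call to $O(N^{2/3})$ outer iterations, which leads to our main result.

**Theorem 1.** *Under Assumption 1, on every DAG, the reduction of Lemma 1(iii) followed by Algorithm 1 returns an exact optimal solution of (1). Its expected query cost is $O(p^{5/3}\log p)$. In expectation it uses $O(p\log p)$ maximum flows and polynomially many other arithmetic operations.*

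## Lower Bound

The exponent in Theorem 1 cannot be reduced below $4/3$.

**Theorem 2.** *Let $p$ be sufficiently large, and let $r\le p^{1/3}/3$ be a positive multiple of $\lceil\log_2p\rceil$. There is a DAG on $p$ vertices and a distribution of strictly convex, piecewise quadratic losses, satisfying Assumption 1 and with optimum in $[-1,1]^p$, such that the following holds. Any randomized algorithm that uses evaluations and root queries, and always returns a point within $p^{-6(r+1)}$ of the optimum in the maximum norm, has expected query cost*

$$\Omega(pr/\log^2p).$$

*In particular, exact solution requires expected cost $\Omega(p^{4/3}/\log^2p)$ in the worst case.*

Bisection attains this accuracy at cost $O(pr\log p)$. In this range it is therefore optimal up to a factor $O(\log^3p)$, even among algorithms that solve block equations exactly.

The hard instance has $r$ stages. At each stage, most variables move to the right if every row of an array hides a perturbed loss, and to the left otherwise. Finding out which case holds costs almost a full pass. A stage uses up only about a $1/r$ fraction of the variables, so the same losses must be searched again at the next stage.

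## Conclusions

In the query model above, the cost of exact isotone optimization lies between $p^{4/3}$ and $p^{5/3}$, up to logarithmic factors, and the upper bound is achieved in expected polynomial time. We have not closed this gap. Our improvement concerns access to the losses. We do not claim to reduce the graph computation of parametric flow methods, and we report no experiments.

## Supplementary Material

Each $F_B$ is continuous and nondecreasing. We write $\{\mathbf x>t\}$ for $\{i:x_i>t\}$. The next lemma and Lemmas 1 and 2 are standard threshold facts (see Hochbaum and Queyranne 2003). We prove them in a form that allows ties.

**Lemma 7.** *A feasible $\mathbf x\in[a,b]^K$ is optimal in this box if and only if $\{\mathbf x>t\}$ is a minimizer at every $t\in[a,b)$. In that case $\{\mathbf x\ge t\}$ is a minimizer at every $t\in(a,b]$.*

*Proof.* We have

$$\sum_{i\in K}\big(f_i(x_i)-f_i(a)\big)=\int_a^bF_{\{\mathbf x>t\}}(t)\,dt. \tag{2}$$

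Let $U_t$ be the smallest minimizer at $t$. For $t<t'$, comparing $U_t$ with $U_t\cup U_{t'}$ gives $0\le F_{U_{t'}\setminus U_t}(t)\le F_{U_{t'}\setminus U_t}(t')$. Hence $U_{t'}\cap U_t$ is a minimizer at $t'$, and so $U_{t'}\subseteq U_t$.

The feasible point $x_i=\sup(\{a\}\cup\{t\in[a,b]:i\in U_t\})$ therefore minimizes the integrand at all but finitely many $t$. Consequently a feasible point is optimal exactly when it minimizes the integrand almost everywhere. Taking limits from the right and from the left gives both statements. ∎

### Proof of Lemma 1

(i) The only minimizer at $a$ is $K$, and the only one at $b$ is $\emptyset$. By Lemma 7, an optimum in the box lies in its interior, so by convexity it is a global optimum. Lemma 7 on a larger box shows that every global optimum lies in $(a,b)^K$.

(ii) Since the two minimizers are extreme, nonempty lower sets $X$ of $U$ have $F_X(t)<0$, and nonempty upper sets $X$ of $L$ have $F_X(t)>0$. The conditions at $a$ and $b$ are inherited from $K$.

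On $Z=K\setminus(L\cup U)$, lower sets have $F_X(t)\le0$ and upper sets have $F_X(t)\ge0$. By monotonicity and Lemma 7, the constant $t$ is optimal on $Z$. The combined point is thus optimal when the edges between the three parts are ignored. It also satisfies those edges, which respect the order $L,Z,U$.

(iii) Fix at $a$ all variables outside the smallest minimizer at $a$. Among the others, fix at $b$ the largest minimizer at $b$. As in (ii), these constants are optimal in the box on their parts, and the rest is a bracket.

For (1), find a zero of each $f_i'$, and let $a$ and $b$ be the smallest and largest of them. Clipping to $[a,b]$ preserves feasibility and increases no loss, so this box contains an optimum. If $a=b$, we are done. ∎

### Proof of Lemma 2

If $F_K(t)=0$, then $\emptyset$ is a minimizer if and only if $K$ is. So $L$ and $U$ are both empty or both nonempty, and the recursion is a full binary tree. Its leaves have disjoint open intervals. Lemma 1 gives the rest. ∎

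### Proof of Lemma 3

The solutions of a live test form a closed interval inside $(a,b)$. If the probe keeps the left side, every surviving test has a smaller right endpoint than the chosen test. If it keeps the right side, every survivor has a larger left endpoint.

Fewer than a quarter of the live tests have more than three quarters of the right endpoints strictly below their own. The symmetric statement holds for left endpoints. Hence, with probability at least $1/2$, at most three quarters of the live tests survive. A test that is not live never becomes live again. ∎

### Proof of Lemma 4

(i) Suppose that each sign has $h$ blocks with $M>\omega$. Fewer than $h$ blocks have $m>\omega$. So some positive $B$ and some negative $B'$ both satisfy $m\le\omega<M$. Then

$$F_{B\cup B'}(a)=m(B)-M(B')<0<M(B)-m(B')=F_{B\cup B'}(b),$$

which contradicts Step 1.

(ii) Let $\mathbf x$ be optimal on the core, and let $B\subseteq H$ be a block that is not scarce. Since $m(B)\ge N\omega>\omega$, its sign is opposite to the scarce sign. Let $t$ be its value and $X=\{\mathbf x=t\}$. Both $\{\mathbf x>t\}$ and $\{\mathbf x\ge t\}$ are minimizers at $t$, so $F_X(t)=0$.

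The block $B$ contributes at least $N\omega$ in absolute value. The free blocks of the scarce sign that are not themselves scarce contribute at most $(N-1)\omega$ in total. So $X$ meets $T$ or a scarce block. Thus every value on $T\cup H$ occurs on $T$ or on one of fewer than $h$ blocks.

(iii) For a leaf $X$, the function $F_X$ takes both a negative and a positive value on $[a,b]$. As $\omega=0$, the leaf must meet $T$ or a scarce block. By Lemma 2, at most $\nu$ leaves meet $T$.

(iv) By Lemma 1, each optimal solution of the new core extends to an optimal solution of the old core. In this extension, the remaining variables have values inside the new open interval and the removed variables have values outside it. ∎

### Proof of Lemma 5

Contract the blocks and delete parallel edges. We use Gale's theorem (Gale 1957): with uncapacitated edges, a nonnegative flow with net outflow at most $s_B$ at each node $B$ exists if and only if $\sum_{B\in X}s_B\ge0$ for every set $X$ that no edge enters. One maximum flow finds it.

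For a bracket, this applies with $s_B=-F_B(a)$. Write the net outflow as $-F_B(a)-e_B$, where $e_B\ge0$. Then $\sum_Be_B=-F_K(a)<W$.

Suppose an edge $(B,B')$ has $x_B<x_{B'}$ in some optimal solution. The set $X=\{\mathbf x>x_B\}$ is a minimizer at $x_B$, so $F_X(a)\le F_X(x_B)\le0$. The total flow entering $X$ is $F_X(a)+\sum_{B''\subseteq X}e_{B''}<W$.

Hence every edge with flow above $W$ is tight in all optimal solutions, and we add its reverse. This preserves the optimal solutions. It also preserves the bracket, because it only eliminates upper and lower sets. A block incident to no such edge has $|F_B(a)|\le(N-1)W+e_B\le NW$. ∎

### Proof of Lemma 6

*Cost of the prediction.* First solve the auxiliary problem with $T$ fixed at $a$. Every variable with a path to $T$ is then fixed at $a$. The rest is a box problem in which only $H$ has nonzero losses. We solve it by Lemma 1(iii) and plain partitioning.

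Each leaf contains blocks of $H$ of both signs, and hence a scarce block. So there are $O(h)$ probes, of total cost $O(h|H|)=O(h^3)=O(N)$. Call the solution $\mathbf y^-$. If $T=\emptyset$, take $\mathbf y=\mathbf y^-$.

Otherwise compute $\mathbf y^+$ in the same way, with $T$ fixed at $b$. We may assume $\mathbf y^-\le\mathbf y^+$. Indeed, their coordinatewise minimum and maximum are feasible for the respective problems and have the same total objective. For $\theta\in[a,b]$, define

$$y_i(\theta)=\min\{\max\{\theta,y_i^-\},\,y_i^+\}.$$

For $t<\theta$, the level set $\{\mathbf y(\theta)>t\}$ equals $\{\mathbf y^+>t\}$. By Lemma 7, this is best for the auxiliary losses among upper sets containing $T$. For $t\ge\theta$ it equals $\{\mathbf y^->t\}$, which is best among upper sets avoiding $T$. By (2), $\mathbf y(\theta)$ is optimal subject to $T$ having the value $\theta$.

Its objective is therefore convex in $\theta$. Between consecutive coordinates of $\mathbf y^\pm$, its derivative is $F_X(\theta)$ for the fixed set $X=\{i\in H\cup T:y_i^-<\theta<y_i^+\}$. Binary search over these coordinates and at most one root query find the best $\theta$, at cost $O(N\log N)$.

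*Accuracy of the prediction.* Consider the core at the start of the inner loop, with its true losses but with all variables of $T$ required to be equal. This *tied problem* is a bracket. We claim that each of its optimal solutions $\mathbf z$ satisfies

$$|F_B(z_B)-F_B(y_B)|\le\Delta\qquad\forall B\in\mathcal H. \tag{3}$$

Let $P=\{i:z_i>y_i\}$. No edge that is tight in $\mathbf y$ leaves $P$, and no edge that is tight in $\mathbf z$ enters $P$. So we can slightly raise $\mathbf y$, or slightly lower $\mathbf z$, on $P$. Optimality gives

$$\sum_{i\in P\cap(H\cup T)}f_i'(y_i)\ \ge\ 0\ \ge\ \sum_{i\in P}f_i'(z_i).$$

The light blocks contribute at most $N\cdot N\omega=\Delta$ in absolute value to the last sum. Hence

$$\sum_{B\in\mathcal H,\ B\subseteq P}\big(F_B(z_B)-F_B(y_B)\big)\le\Delta.$$

Every term is nonnegative. Together with the symmetric argument for $\{i:z_i<y_i\}$, this proves (3).

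*Progress.* If Check removes a variable of $T$, then $\nu$ decreases by Lemma 4(iv). Suppose it removes none. Then the extreme minimizers found during Check never split $T$, so each probe has the same outcome in the tied problem. By Lemma 1, we can choose $\mathbf z$ so that its coordinates on the new core lie in the new interval $(a,b)$.

For each $B\in\mathcal H$ still in the core, (3) gives $F_B(a)<F_B(y_B)+2\Delta$. The corresponding test is not live, so $F_B(b)\le F_B(y_B)+2\Delta$. Symmetrically, $F_B(a)\ge F_B(y_B)-2\Delta$. Adding the light blocks, we get

$$W\le4N\Delta+\Delta\le5N^3\omega.$$

Each probe of Refine at least halves $W$, so Refine makes $O(\log N)$ probes. Afterwards $NW<\omega$. Consider $h$ blocks that had $m(B)\ge\omega$ at Step 2. Each has either left the core or is merged by Lemma 5, so the number of blocks drops by at least $h/2$. Lemma 3 bounds the cost of Check. ∎

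### Proof of Theorem 1

Correctness follows from Lemmas 1, 2 and 5.

Consider a call on $N$ variables. A variable stays in $T$ until it leaves the core, so at most $N/h^2$ iterations add $H$ to $T$. These raise $\nu$ by at most $N/h$ in total. Merge leaves $\nu$ unchanged, since it joins only variables that are equal in all optimal solutions.

Thus at most $N/h$ inner loops decrease $\nu$, and at most $2N/h$ remove $h/2$ blocks. The call has $O(N^{2/3})$ iterations, each of expected cost $O(N\log N)$ by Lemmas 3 and 6. By Lemma 4(iii), a final plain partitioning costs $O(N(N/h+h))$.

In expectation, the call therefore costs $O(N^{5/3}\log N)$ and uses $O(N)$ maximum flows. Each sieve has $O(N^2)$ tests, so the remaining computation is polynomial.

The calls at recursion depth $j$ involve disjoint sets of at most $p/2^j$ variables. Their expected cost is $O\big(p\,(p/2^j)^{2/3}\log p\big)$, and they use $O(p)$ maximum flows in expectation. Summing over $j\le\log_2p$ completes the proof. ∎

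### Proof of Theorem 2

Write $\lambda=\lceil\log_2p\rceil$ and $r=\lambda q$, and set

$$d=\Big\lfloor\frac{p}{20r^2}\Big\rfloor\ge r,\quad\kappa=8r^2,\quad D=p^2,\quad R=2dD,\quad\varepsilon=p^{-6},\quad\eta=\varepsilon^{r+2}.$$

**Zones.** For a binary word $\sigma$ of length $s-1\le r$, let

$$c_\sigma=\sum_j\sigma_j\varepsilon^j,\qquad Z_\sigma=(c_\sigma-R\varepsilon^s,\ c_\sigma+R\varepsilon^s),\qquad I_\sigma=[c_\sigma-\varepsilon^s,\ c_\sigma+2\varepsilon^s].$$

The two children $Z_{\sigma0}$ and $Z_{\sigma1}$ of the zone $Z_\sigma$ are disjoint and lie in $I_\sigma$. Zones of distinct words of length $s-1$ are at least $\varepsilon^{s-1}/2$ apart.

**Nodes and links.** We specify each loss by its derivative. There are three kinds of nodes.

- *Units* form an array with $2r$ rows and $2r$ columns. A unit consists of $d$ variables, each with derivative $t/d$.
- For each stage $s\le r$ and row $i$, a *gate* $w_{s,i}$ has derivative $(4s-2)\kappa\varepsilon^s+\eta t$.
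- For each stage $s\le r$, a *hub* $u_s$ has derivative $t-o_s(t)$. On the zone of a word of length $s-1$ with $j$ zeros, $o_s=(2j+1)\kappa\varepsilon^s$. The function $o_s$ is interpolated linearly between these zones and is constant beyond them. Its slope is below $1$ in absolute value. A last hub $u_{r+1}$ has derivative $t$.

Stage $s$ has the following directed *links*:

- from each unit in row $i$ to $w_{s,i}$, with capacity $4\kappa\varepsilon^s$;
- from $u_s$ to each $w_{s,i}$, with capacity $2\kappa\varepsilon^s$;
- from $u_s$ to each unit and each later hub, with capacity $\varepsilon^s$.

We realize this by a DAG. The variables of a unit form a directed path. We subtract $2$ from the derivative of the first and add $2$ to that of the last, and links attach to the first. A link from $v$ to $w$ of capacity $\gamma$ becomes a new variable $e$ with derivative $\gamma+\eta t$ and edges $(v,e)$ and $(w,e)$. We also subtract $\gamma$ from the derivative of $w$. This uses at most $4r^2d+14r^3+1\le p$ variables, and we pad with isolated variables of derivative $t$.

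For $|t|\le1$, a minimizer never splits a unit, since dropping a proper suffix of the path would improve it. It contains $e$ exactly when it contains $v$ or $w$. A minimizer is therefore a set of nodes of least *price*. Up to an error of at most $p\eta$, the price is the sum of the derivatives of the nodes, taken before the shifts above, plus the capacity of the links leaving the set.

**The distribution.** Let $|\sigma|=s-1$. To make a variable of a unit a *needle* in $Z_\sigma$, lower its derivative by $D\varepsilon^s$ on $I_\sigma$, leave it unchanged outside $Z_\sigma$, and interpolate linearly in between. It remains strictly increasing because $(R-1)/d>D$.

Choose $\beta\in\{0,1\}^r$ uniformly. At each stage $s$ with $\beta_s=0$, one row *fails*, chosen uniformly among the rows that have not yet failed. Put $Y_\rho=Z_{\beta_1\cdots\beta_{\rho\lambda}}$ for $0\le\rho\le q$. Divide the columns into classes $0,\dots,\lambda-1$, each with $2q$ columns.

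For $\rho=0,\dots,q-1$ in turn, consider every word $\sigma$ that extends $\beta_1\cdots\beta_{\rho\lambda}$ by $k<\lambda$ letters. For each row, independently draw a uniform variable from those units of that row and of class $k$ that were not drawn for a proper prefix of $\sigma$. There are at least $qd$ candidates, and the candidate set depends only on draws for earlier values of $\rho$.

Each drawn variable becomes a needle in $Z_\sigma$, with one exception. If a row fails at stage $s$, its needle for $\sigma=\beta_1\cdots\beta_{s-1}$ is *omitted*.

A variable is a needle only in disjoint zones. All derivatives are continuous, piecewise linear, strictly increasing and onto $\mathbb R$. Hence roots are unique, and so is the optimum $\mathbf x^*$.

**Locating the optimum.** By Lemma 7, $U_t=\{\mathbf x^*>t\}$ has least price. At $t=-1$, adding any missing unit or hub lowers the price, and once these are present, so does adding any gate. At $t=1$, the same holds for removal. Thus $\mathbf x^*\in[-1,1]^p$.

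We show by induction on $s$ that the following hold relative to the zone $Z_{\beta_1\cdots\beta_s}$, for all $k\le s$.

(a) The hub $u_k$ lies above the zone if $\beta_k=1$, and below it if $\beta_k=0$.

(b) In a row that has not failed by stage $k$, the gate of stage $k$ and the unit drawn for $\beta_1\cdots\beta_{k-1}$ lie above the zone.

(c) In a row that fails at stage $k$, all units other than the $k-1$ given by (b) lie below the zone.

Assume these for $s-1$, and let $\sigma=\beta_1\cdots\beta_{s-1}$ have $j$ zeros. Call a unit *undecided* if (b) and (c) do not yet locate it. Let $t_0$ be the left endpoint of $Z_{\sigma0}$ and $t_1$ the right endpoint of $Z_{\sigma1}$. Needles in deeper zones have no effect at these two points.

The earlier hubs that belong to $U_t$ have links of total capacity $c_\sigma$ to $u_s$, and likewise to each undecided unit. The earlier links leaving an undecided unit end in $U_t$. So the earlier stages simply subtract $c_\sigma$ from the derivatives of these nodes.

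We measure price changes in multiples of $\varepsilon^s$. Then $t_1-c_\sigma$ counts as less than $2$. We omit the terms $t_0-c_\sigma$, the terms in $\eta$, and the links of later stages. Together they contribute less than $1/2$ to each change below.

At $t_1$, take a row that has not failed by stage $s$.

- Adding its new needle's unit changes the price by at most $2-D+4\kappa\le-1$. So this unit belongs to $U_{t_1}$.
- The row then has at least $s$ units in $U_{t_1}$. Adding its gate changes the price by at most $(4s-2)\kappa-4s\kappa=-2\kappa$. This proves (b).

If $\beta_s=1$, at most $j$ gates of stage $s$ lie outside $U_{t_1}$. Adding $u_s$ changes the price by at most

$$2-(2j+1)\kappa+2j\kappa+4r^2+r\le-1,$$

which proves (a) in this case.

Now let $\beta_s=0$, let row $i$ fail at stage $s$, and consider $t_0$.

- A row that failed earlier has at most $s-2$ units in $U_{t_0}$. Removing its gate changes the price by at most $-(4s-2)\kappa+4(s-2)\kappa+2\kappa=-4\kappa$. So these $j$ gates are absent.
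- Suppose $w_{s,i}$ is present. Remove it, together with $u_s$ and the undecided units of row $i$, where these are present. The gate accounts for a change of at most $-(4s-2)\kappa+4(s-1)\kappa=-2\kappa$. The hub accounts for at most $(2j+1)\kappa-2j\kappa=\kappa$. The price falls, so $w_{s,i}$ is absent.
- Removing $u_s$ now changes the price by at most $\kappa-2\kappa$, so $u_s$ is absent.
- Removing an undecided unit of row $i$ then changes it by at most $-4\kappa$, so these units are absent too.

This completes the induction. Finally, by (a), adding $u_{r+1}$ at a point $t\in Y_q$ changes the price by $t-c_\beta$, up to an error of $p\eta<\varepsilon^{r+1}$. Its optimal value is therefore within $\varepsilon^{r+1}$ of $c_\beta$. Every admissible output places $u_{r+1}$ in $Y_q$.

**Counting queries.** Fix the random choices of the algorithm, and append one evaluation at its output value for $u_{r+1}$.

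The *point* of a query is its evaluation point or its returned root. The query *enters* a zone if its point lies there, and it *touches* each of its variables at that point. Its cost equals its number of touches. By strict monotonicity, whether a given query enters a zone depends only on the derivatives at the endpoints of that zone.

For $0\le\rho<q$, *phase $\rho$* starts with the first query entering $Y_\rho$ and ends just before the first query entering $Y_{\rho+1}$. The phases are disjoint, and they are well defined because the last query enters $Y_q$. Put $\tau=rqd/16$. We show that each phase costs more than $\tau$ with probability at least $1/4$.

Condition on the first $\rho\lambda$ bits, their failing rows, and the draws for earlier values of $\rho$. This determines the losses outside $Y_\rho$, and hence the run until the first query entering $Y_\rho$ is issued.

Define a *reference instance* in which all variables drawn for the current $\rho$ are needles, none of these is omitted, and there are no deeper needles. It is independent of the remaining bits and failing rows. Continue the run on the reference instance, beginning with that first query. Let $\mathcal Q$ be the longest initial sequence of queries with total cost at most $\tau$. Let $Q$ be the next query, if there is one. Consider three events.

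*Event 1: in the reference run, a query of $\mathcal Q$ enters $Y_{\rho+1}$.* This zone is uniform among $2^\lambda$ disjoint zones. The probability is at most $\tau/2^\lambda\le1/8$.

*Event 2: in the reference run, $\mathcal Q$ touches a needle of the current $\rho$ inside its zone, and the true instance omits that needle.* Fix a zone, a row, and all the other current draws. Let $C\ge qd$ be the number of candidates. Suppose that, without this needle, the run would touch $n$ distinct candidates inside the zone within the budget $\tau$.

The runs with and without the needle agree until it is touched there. So it is touched with probability $n/C$. Moreover, the expected number of touches of candidates in the zone is at least

$$\sum_{k=1}^n\Big(1-\frac{k-1}C\Big)\ge\frac n2.$$

Hence the probability of touching this needle is at most $2/(qd)$ times the expected number of touches in this zone and row.

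A given needle $k$ levels below $Y_\rho$ is omitted with probability at most $2^{-k-1}/r$, independently of the reference run. Each touch concerns at most one row and at most one zone per level. So Event 2 has probability at most $2\tau/(rqd)=1/8$.

*Event 3: $Q$ exists and, on the true instance, enters the child of $Y_\rho$ selected by $\beta_s$, where $s=\rho\lambda+1$.* Write $Y_\rho=Z_\sigma$. Fix the reference instance and the row that would fail if $\beta_s=0$. At the endpoints of the two children, the two values of $\beta_s$ give the same derivatives, except for that row's needle.

If $Q$ is an evaluation, or does not involve this needle, then which child it enters, if any, does not depend on $\beta_s$. Otherwise $Q$ is a root query $(B,c)$, and the two versions of $F_B$ differ by $D\varepsilon^s$ at both endpoints of $I_\sigma$. Each version increases by at most $6p\varepsilon^s<D\varepsilon^s$ across $I_\sigma$. So the root lies in $I_\sigma$ for at most one value of $\beta_s$. In both cases, Event 3 has probability at most $1/2$.

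With probability at least $1/4$, none of the three events occurs. The true instance then answers $\mathcal Q$ exactly as the reference instance does, and $\mathcal Q$ does not enter $Y_{\rho+1}$. So $Q$ exists, and it does not enter $Y_{\rho+1}$ either. The phase contains $\mathcal Q$ and $Q$, and thus costs more than $\tau$.

Summing over the phases and discounting the appended evaluation, the expected cost is at least

$$\frac{q\tau}{4}-1=\frac{r^3d}{64\lambda^2}-1=\Omega\Big(\frac{pr}{\log^2p}\Big).$$

The largest admissible $r$ gives $\Omega(p^{4/3}/\log^2p)$. ∎
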